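# Auditing Untrusted Offline Data in Online Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Offline data can sharply reduce the interaction that a reinforcement learning (RL) agent needs, if the agent knows that the data came from its own environment. Logs may, however, be stale, simulated or fabricated. In tabular MDPs, data with an unknown shift cannot improve the worst-case online sample complexity. We ask whether such data can help under function approximation, and by how much.

We study this question for $d$-dimensional linear MDPs with horizon $H$. The learner must avoid returning a policy that is not $\epsilon$-optimal, whatever the dataset, and must return a policy when the dataset is accurate and has good coverage. We show that $\widetilde O(d^{4/3}H^5/\epsilon^2)$ online episodes suffice, whereas learning from scratch requires order $d^2/\epsilon^2$. The exponent $4/3$ is optimal, already for $H=2$ and constant $\epsilon$. When $\epsilon$ is polynomially small in $d$ and $H$, the cost is $\widetilde\Theta(dH^3/\epsilon^2)$.

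## 1 Introduction

An agent is rarely deployed without some record of past experience. Wagenmaker and Pacchiano (2023) showed how to exploit such a record in linear MDPs. They treat offline data as free, and solve an experiment design problem so that online episodes are spent only on the uncertainty that the data leaves. They also require learning to be *verifiable*: the learner must be able to guarantee that its policy is near-optimal.

That guarantee assumes that the data follows the law of the online environment. Later work replaces this assumption by prior information about the shift between environments. Qu et al. (2024) ask whether shifted data can provably improve sample efficiency, and show that without such information it cannot do so in tabular MDPs. For linear MDPs with no information about the shift, we know of no guarantee better than discarding the data.

We apply the verifiability requirement of Wagenmaker and Pacchiano to this problem. In our approach, the offline data does all of the planning and value fitting. The remaining uncertainty is the Bellman residual of that fit in the real environment, and we design online experiments to bound it. Bounding the residual turns out to be polynomially cheaper than estimating it.

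### 1.1 Summary of Contributions

We call this problem AuditRL and prove the following.

1. For every $\epsilon$, an audit needs only $\widetilde O(d^{4/3}H^5/\epsilon^2)$ episodes. There is no burn-in term, no reachability assumption, and no dependence on the number of states or actions.
2. Every audit needs $\Omega\big((d/\epsilon)^{4/3}/\log d+dH^3/\epsilon^2\big)$ episodes, even if it is handed an exact description of the environment. So $4/3$ is the smallest $a$ for which $\widetilde O(d^a)\,\mathrm{poly}(H,1/\epsilon)$ episodes suffice.
3. A second audit uses $\widetilde O(dH^3/\epsilon^2)$ episodes, plus a term of order $\epsilon^{-4/3}$. Its leading term is optimal in $d$, $H$ and $\epsilon$, up to logarithms.

Section 2 reviews earlier work and Section 3 defines the problem. Sections 4 and 5 state the results, Section 6 gives the main algorithm, and Section 7 lists what remains open. Proofs are in the appendices.

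## 2 Related Work

**Online RL.** We use the linear MDP model of Jin et al. (2020). Wagenmaker et al. (2022) show that finding an $\epsilon$-optimal policy takes $\Omega(d^2H^2/\epsilon^2)$ episodes, and attain this up to horizon factors and lower-order terms. Our second audit uses their exploration routine.

**Bridging Online and Offline RL.** Wagenmaker and Pacchiano (2023) assume that there is no shift. Cheung and Lyu (2024) treat multi-armed bandits with a known bound on the bias, and show that such a bound is needed to improve on online regret. Qu et al. (2024) obtain gains in tabular MDPs when the shift has a known separation from zero. Zhang and Sinclair (2026) treat linear mixture MDPs with a known bound on the shift. Our algorithms receive no information about the shift.

**Verification and Testing.** Goldwasser et al. (2021) ask when verifying is cheaper than learning, and Christ et al. (2025) study this for smooth strategies in bandits. Quadratic statistics can detect a regression signal that is too weak to estimate (Ingster et al., 2010; Kong and Valiant, 2018). Maiti et al. (2026) estimate the norm of a linear bandit parameter with $\widetilde O(d/\epsilon^2)$ samples by replaying random directions. Our second audit similarly replays random policies, on Levin's multi-scale schedule (Goldreich, 2017, Section 8.2.4). Our lower bound shows that a cost linear in $d$ is impossible for MDPs at constant accuracy. It uses a one-sided likelihood ratio bound against adaptive testers, as in Bubeck et al. (2020).

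## 3 Preliminaries

**Notation.** We write $\|v\|_\Lambda^2=v^\top\Lambda v$ and $a\wedge b=\min\{a,b\}$. The letters $C,c$ denote universal constants, and $g\sim N(0,I_d)$. We take $\epsilon,\delta\in(0,1/2]$ and set $\iota=C_0\log(dH/(\epsilon\delta))$ for a large constant $C_0$. The notation $\widetilde O$ hides powers of $\iota$.

**Markov Decision Processes.** An episode starts at a fixed state $s_1$ and lasts $H$ steps, with random rewards in $[0,1]$. The state space $\mathcal S$ and action space $\mathcal A$ are finite but arbitrarily large. We write $V_h^\pi,V_h^\star$ for value functions, and $V^\pi,V^\star$ for their values at $s_1$. A policy is $\epsilon$-optimal if $V^\pi\ge V^\star-\epsilon$. The expectation $\mathbb E_\pi$ always refers to the online environment $M$.

### 3.1 Linear MDPs

**Definition 3.1** (Jin et al., 2020). An MDP is *linear* with known features $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$ if
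$$P_h(s'\mid s,a)=\phi(s,a)^\top\mu_h(s'),\qquad \mathbb E[r_h\mid s,a]=\phi(s,a)^\top\theta_h .$$
We require $\|\phi(s,a)\|\le1$, $\|\theta_h\|\le\sqrt d$ and $\|\sum_{s'}|\mu_h(s')|\|\le\sqrt d$, with absolute values taken entrywise.

We abbreviate $\phi(s_h,a_h)$ to $\phi_h$. For $f:\mathcal S\to\mathbb R$, put
$$p_h[f]=\sum_s f(s)\mu_h(s),\qquad w_h[f]=\theta_h+p_h[f].$$

### 3.2 Untrusted Offline Data and AuditRL

A dataset $\mathfrak D$ is a list of $T_{\rm off}$ tuples $(h,s,a,r,s')$. It *complies* with an MDP $M'$ if each pair $(r,s')$, given $(h,s,a)$ and the earlier tuples, has the law prescribed by $M'$. This allows adaptive logging.

Let $\Lambda^h_{\rm off}=I+\sum\phi(s,a)\phi(s,a)^\top$, summed over the step-$h$ tuples. For a linear MDP $M'$ with the same features as $M$, define
$$\mathrm{cov}(\mathfrak D)=\max_h\sup_\pi\mathbb E_\pi\|\phi_h\|^2_{(\Lambda^h_{\rm off})^{-1}},$$
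$$\mathrm{shift}(M')=\max_{h,s,a}\Big(|\phi(s,a)^\top(\theta_h-\theta'_h)|+\|(P_h-P'_h)(\cdot\mid s,a)\|_1\Big).$$
Every linear MDP admits compliant data with $\mathrm{cov}\le\kappa$ and size $\mathrm{poly}(d,H)/\kappa$, up to logarithms (Lemma A.6).

**Problem Definition (AuditRL).** An *audit* receives $\mathfrak D$, interacts with $M$, and outputs either a policy or the refusal $\bot$.

- It is *$(\epsilon,\delta)$-sound* if, for every linear MDP $M$ with features $\phi$ and every fixed $\mathfrak D$, the probability that it outputs a policy that is not $\epsilon$-optimal is at most $\delta$.
- It is *$(\kappa,\delta)$-complete* if, whenever $\mathfrak D$ complies with some $M'$ with $\mathrm{shift}(M')\le\sqrt\kappa$, we have $\mathbb P[\mathrm{cov}(\mathfrak D)\le\kappa\text{ and the output is }\bot]\le\delta$.

The cost of an audit is its maximum number of online episodes.

## 4 Main Results

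We first show what no dataset can achieve.

**Theorem 1.** *There are constants $c,d_0$ with the following property. For $d\ge d_0$, $H\ge2$, $\epsilon\le1/10$ and $\delta\le1/25$, there are features $\phi$ and a linear MDP $M_0$ such that every $(\epsilon,\delta)$-sound audit of cost at most*
$$c\left(\frac{(d/\epsilon)^{4/3}}{\log d}+\frac{dH^3}{\epsilon^2}\right)$$
*outputs $\bot$ on $M_0$ with probability greater than $1/2$, for every dataset.*

The audit may depend on $M_0$. The bound therefore also applies when the advice is an exact simulator or an interactive prover. The second term comes from a standard tabular construction, and the first term is new.

### 4.1 Optimal Dimension Dependence in AuditRL

**Theorem 2.** *Algorithm 1 is $(\epsilon,\delta)$-sound and has cost*
$$\widetilde O\big(d^{4/3}H^5/\epsilon^2\big).$$
*It is $(\kappa,\delta)$-complete for some $\kappa=\epsilon^2/\mathrm{poly}(d,H,\iota,\log(T_{\rm off}+2))$.*

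For fixed $H$, $\epsilon$ and $\delta$ in the range of Theorem 1, the minimax cost of an audit is thus $\widetilde\Theta(d^{4/3})$.

### 4.2 Untrusted Data Improves on Online Learning

Running an online learner after a refusal gives the following.

**Corollary 1.** *Suppose an online algorithm finds an $\epsilon$-optimal policy with probability $1-\delta$ in $T$ episodes. Then there is an algorithm that, for every dataset, finds an $\epsilon$-optimal policy with probability $1-2\delta$ in $T+\widetilde O(d^{4/3}H^5/\epsilon^2)$ episodes. When the data meets the completeness conditions of Theorem 2, it uses only $\widetilde O(d^{4/3}H^5/\epsilon^2)$ episodes, outside an event of probability $\delta$.*

Since $T=\Omega(d^2H^2/\epsilon^2)$ in the worst case, accurate data saves a factor of $d^{2/3}$, up to horizon and logarithmic factors. The learner does not need to know that the data is accurate.

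**Remark 4.1** (Partial coverage). Soundness holds for every dataset. A log with gaps in its coverage can therefore be extended online, for instance by the design of Wagenmaker and Pacchiano (2023), and then audited with fresh episodes.

## 5 The Cost of Auditing at High Accuracy

For small $\epsilon$, the second term of Theorem 1 dominates. It too is attained.

**Theorem 3.** *There is an $(\epsilon,\delta)$-sound audit of cost*
$$\widetilde O\left(\frac{dH^3}{\epsilon^2}\right)+\frac{\mathrm{poly}(d,H,\iota)}{\epsilon^{4/3}}$$
*that is $(\kappa,\delta)$-complete for some $\kappa=\epsilon^2/\mathrm{poly}(d,H,\iota,\log(T_{\rm off}+2))$.*

In this regime the learner can afford a rough estimate of the mean features of every policy. Following Wagenmaker and Pacchiano, it then designs its experiment over these vectors. Appendix C gives the algorithm.

## 6 Algorithm Description

The audit of Theorem 2 builds an upper bound on $V_h^\star$, working backwards from step $H$. At each step it fits a linear function offline and adds a bonus that bounds the residual of the fit.

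The following informal calculation explains the exponent. After $n$ well-spread samples, the residual at one action is known to within about $\sqrt{d/n}$. At each state we can therefore estimate it at $2^k$ representative actions to within $\sqrt{kd/n}$. If these representatives cover the other actions poorly, the state offers many well-separated actions. We can then play actions correlated with our noisy estimate of the residual, which tests whether that estimate contains any signal. This test controls the remaining actions at an additional error of about $d/(k\sqrt n)$. Taking $k=d^{1/3}$ gives a total error of $d^{2/3}/\sqrt n$.

**Parameters.** For large constants $C_1$ and then $C_2$, set
$$k=\lceil d^{1/3}\rceil,\quad n=\Big\lceil \frac{C_2d^{4/3}H^4\iota^8}{\epsilon^2}\Big\rceil,\quad L=C_1\iota^{3/2},\quad \tau=5L\sqrt{n\iota},\quad J=\lceil1000\iota\rceil .$$

**Offline regression.** Define the convex sets
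$$\mathcal W_h=\{w:\|w\|\le H\sqrt d,\ 0\le\phi(s,a)^\top w\le H-h+1\ \ \forall s,a\},$$
$$\mathcal W=\{w:\|w\|\le\sqrt d,\ 0\le\phi(s,a)^\top w\le1\ \ \forall s,a\}.$$
For $f:\mathcal S\to[0,H-h]$, let $\hat w_h[f]$ be the projection of $(\Lambda^h_{\rm off})^{-1}\sum\phi(s,a)(r+f(s'))$ onto $\mathcal W_h$ in the norm $\|\cdot\|_{\Lambda^h_{\rm off}}$. For $f:\mathcal S\to[0,1]$, define $\hat p_h[f]$ in the same way, omitting $r$ and projecting onto $\mathcal W$. The targets $w_h[f]$ and $p_h[f]$ lie in the respective sets.

For $u:\mathcal S\to[0,1]$, the policy $\mathrm{Plan}(h,u)$ aims to maximize $\mathbb E_\pi u(s_h)$. It is greedy for the recursion $f_h=u$ and $f_j(s)=\max_a\phi(s,a)^\top\hat p_j[f_{j+1}]$ for $j<h$.

**Geometry of a state.** For a matrix $B$, define
$$\rho(s,B)=\max_a\|B\phi(s,a)\|,\qquad e(s,B)=\min_{\substack{U\subseteq\mathcal A\\1\le|U|\le2^k}}\max_a\min_{a'\in U}\|B(\phi(s,a)-\phi(s,a'))\|.$$
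Fix a minimizing set $U(s,B)$. The next lemma supplies our test.

**Lemma 6.1.** *Let $X\subset\mathbb R^d$ be finite, let $K=\mathrm{conv}(X\cup-X)$, and let $\rho=\max_{x\in X}\|x\|$. Given $\Sigma\succ0$, let $e$ be the least radius at which at most $2^k$ points of $X$ cover $X$ in $\|\cdot\|_{\Sigma^{-1}}$. There is a symmetric matrix $G=G(X,\Sigma)\succeq0$, with range in $\mathrm{span}(X)$, such that*
$$\mathbb E\|Gg\|_K\le C\log(2d),\qquad \mathrm{tr}\,G\le\rho\sqrt{2k},\qquad \sqrt k\,e^2\le C\rho\,\mathrm{tr}(\Sigma^{-1}G).$$
*Here $\|\cdot\|_K$ is the norm on $\mathrm{span}(X)$ with unit ball $K$.*

**Algorithm 1 (Audit).**

1. Set $\bar V_{H+1}=0$. For $h=H,\dots,1$:
   - Set $\hat w_h=\hat w_h[\bar V_{h+1}]$.
   - Run $\mathrm{Probe}(h,\bar V_{h+1},\hat w_h)$ independently $J$ times. If any run rejects, output $\bot$.
   - Let $b_h$ be the pointwise maximum of the $J$ returned bonuses, and set
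   $$\bar V_h(s)=(H-h+1)\wedge\big(\max_a\phi(s,a)^\top\hat w_h+Hb_h(s)\big).$$
2. Let $\hat\pi$ be greedy for $(\hat w_h)_h$. Average $O(H^2\iota/\epsilon^2)$ rollouts to get an estimate $\widehat V$ of $V^{\hat\pi}$ with accuracy $\epsilon/8$.
3. Output $\hat\pi$ if $\bar V_1(s_1)\le\widehat V+\epsilon/2$, and $\bot$ otherwise.

**Algorithm 2 ($\mathrm{Probe}(h,f,\hat w)$).** Each episode yields a residual
$$y=\big(r_h+f(s_{h+1})-\phi_h^\top\hat w\big)/H\in[-1,1].$$

*Stage 1.* Set $\Lambda_0=I/(4d)$. For $i=1,\dots,n$:

- Follow $\mathrm{Plan}(h,1\wedge\rho(\cdot,\Lambda_{i-1}^{-1/2}))$ to step $h$, and play an action maximizing $\|\phi\|_{\Lambda_{i-1}^{-1}}$.
- Record its feature $\psi_i$ and residual $y_i$. Set $\Lambda_i=\Lambda_{i-1}+\psi_i\psi_i^\top$.

Write $\Lambda=\Lambda_n$, $x(s,a)=\Lambda^{-1/2}\phi(s,a)$ and $\rho(s)=\max_a\|x(s,a)\|$. Draw $g$, and set
$$\hat v=\Lambda^{-1/2}\sum_i\psi_iy_i,\qquad \tilde v=\hat v+g.$$

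*Stage 2.* Set $\Sigma_0=I/(n+1)$, and write $B_t=\sqrt\tau\,\Sigma_t^{-1/2}\Lambda^{-1/2}$. For $t=1,\dots,n$:

- Follow $\mathrm{Plan}(h,1\wedge e(\cdot,B_{t-1}))$ to a step-$h$ state $s^t$.
- Set $X_t=\{x(s^t,a):a\in\mathcal A\}$, $G_t=G(X_t,\Sigma_{t-1})$ and $\Sigma_t=\Sigma_{t-1}+G_t$.
- If $G_t\tilde v/L\in K_t:=\mathrm{conv}(X_t\cup-X_t)$, draw an action $a$ and a sign $\sigma$ with $\mathbb E[\sigma x(s^t,a)]=G_t\tilde v/L$. Play $a$ and record $Y_t=\sigma y$.
- Otherwise raise a flag, set $Y_t=0$, and continue.

*Output.* Reject if a flag was raised or if $|\sum_tY_t|>3\sqrt{n\iota}$. Otherwise round the entries of $B_n$ to multiples of $1/(nd)$, call the result $\bar B$, and return
$$b(s)=\max_{a\in U(s,\bar B)}|\langle x(s,a),\hat v\rangle|+3\sqrt\iota\,\rho(s)+e(s,\bar B)+2/n .$$

## 7 Conclusion

Offline data of unknown origin can reduce the dimension dependence of verifiable RL in linear MDPs from $d^2$ to $d^{4/3}$, and to $d$ at high accuracy. Both exponents are optimal. Two questions remain.

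**Intermediate Accuracy.** Our bounds do not match between these two regimes. We do not know whether $d/\epsilon^2+(d/\epsilon)^{4/3}$ is the rate for all $\epsilon$ at fixed $H$. We have also not optimized the factor $H^5$ or the coverage threshold $\kappa$.

**Computation.** The results are statistical. Algorithm 2 computes optimal covers of action sets, and the audit of Theorem 3 enumerates policies. We do not know whether the exponent $4/3$ is attainable in polynomial time.

## A Technical Results

In Appendices B and C, "with high probability" (whp) means with failure probability at most $Cnd\,e^{-\iota}$. The number of such events and all online sample sizes are polynomial in $d,H,1/\epsilon,\iota$. For large $C_0$, the events hold together with probability at least $1-\delta/2$, and the logarithms of the sample sizes are at most $\iota$.

We use Azuma's inequality freely. We also use the Chernoff bound
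$$\sum_t X_t\le2\sum_t\mathbb E[X_t\mid\text{past}]+\lambda\quad\text{with probability at least }1-e^{-\lambda},\tag{A.1}$$
valid for adapted $X_t\in[0,1]$.

**Lemma A.1** (Abbasi-Yadkori et al., 2011, Theorem 1; Jin et al., 2020, Lemma D.4). *Consider the step-$h$ tuples of a compliant dataset of size $T$, with $\Lambda=I+\sum\phi\phi^\top$. Let $\mathcal Z$ be a fixed class of functions $z(r,s')\in[0,1]$ with conditional means $\phi^\top w_z$, where $\|w_z\|\le\sqrt d$. Suppose $\mathcal Z$ has a sup-norm $1/(T+1)$-cover of size $\mathsf N$. With probability $1-\delta'$, for all $z\in\mathcal Z$,*
$$\Big\|\Lambda^{-1}\sum\phi\,z-w_z\Big\|_\Lambda\le C\sqrt{d\log(T+2)+\log(\mathsf N/\delta')}.$$

**Lemma A.2** (Sudakov; Vershynin, 2018, Theorem 7.4.1). *If $x_1,\dots,x_N\in\mathbb R^d$ have pairwise distances at least $e$, then $\mathbb E\max_i\langle x_i,g\rangle\ge ce\sqrt{\log N}$.*

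**Lemma A.3** (Pisier, 1989, Theorem 2.5, with John's theorem). *Let $F$ be a measurable map from $\mathbb R^d$ to the unit ball of a normed space of dimension at most $d$. Then the linear map $A=\mathbb E[F(g)g^\top]$ satisfies $\mathbb E\|Ag\|\le C\log(2d)$ in that norm.*

**Lemma A.4.** *If $\Sigma_0\succ0$ and $\Sigma_t=\Sigma_{t-1}+G_t$ with $G_t\succeq0$, then*
$$\sum_t1\wedge\mathrm{tr}(\Sigma_{t-1}^{-1}G_t)\le2d\log\Big(1+\sum_t\mathrm{tr}(\Sigma_0^{-1}G_t)\Big).$$

*Proof.* For $X\succeq0$ we have $1\wedge\mathrm{tr}X\le2\log(1+\mathrm{tr}X)\le2\log\det(I+X)$. The sum is therefore at most $2\log(\det\Sigma_n/\det\Sigma_0)$. Each eigenvalue of $\Sigma_0^{-1}\Sigma_n$ is at most $1+\sum_t\mathrm{tr}(\Sigma_0^{-1}G_t)$. ∎

**Lemma A.5.** *Let $E\subseteq\mathcal S$ be a random set with $\mathbb P[s\in E]\le p$ for every $s$. With probability at least $1-ndp$, every policy visits $E$ at step $h$ with probability at most $1/n$.*

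*Proof.* Let $\nu(s)=\|\mu_{h-1}(s)\|_1$, or let $\nu$ be the point mass at $s_1$ if $h=1$. Then $\mathbb P_\pi[s_h=s]\le\nu(s)$ for all $\pi$, and $\nu(\mathcal S)\le d$. Apply Markov's inequality to $\nu(E)$. ∎

**Lemma A.6.** *There is an online procedure that uses $\mathrm{poly}(d,H,\iota,\log(1/\kappa))/\kappa$ episodes and returns a dataset complying with $M$, which whp has $\mathrm{cov}\le\kappa$.*

*Proof.* We use CoverTraj (Wagenmaker et al., 2022, Section 5). It takes a step $h$ and tolerances $\gamma_1,\dots,\gamma_m\in(0,1]$. Its cost is $\sum_i2^i/\gamma_i^2$ times a polynomial in $d,H,m,\iota$ and $\max_i\log(1/\gamma_i)$. It returns data with regularized Gram matrix $\Lambda$, and sets $\mathcal X_1,\dots,\mathcal X_m$, such that whp:

- $\|\phi\|^2_{\Lambda^{-1}}\le\gamma_i^2$ for all $\phi\in\mathcal X_i$;
- every policy has $\mathbb P_\pi[\phi_h\in\mathcal X_i]\le2^{1-i}$ and $\mathbb P_\pi[\phi_h\notin\bigcup_i\mathcal X_i]\le2^{-m}$.

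With $\gamma_i^2=2^{i-m}$, this gives $\mathbb E_\pi\|\phi_h\|^2_{\Lambda^{-1}}\le(2m+1)2^{-m}$. Take the least $m$ for which this is at most $\kappa$, and repeat for each $h$. ∎

## B Proof of the Upper Bound

### B.1 The Geometric Lemma

*Proof of Lemma 6.1.* If $e=0$, take $G=0$. Otherwise, greedy selection gives a set $X'\subseteq X$ of $2^k$ points with pairwise $\|\cdot\|_{\Sigma^{-1}}$-distances at least $e$. Define
$$F(g)=\arg\max_{x\in X'}\langle\Sigma^{-1/2}x,g\rangle,\qquad A=\mathbb E[F(g)g^\top].$$
Write $A=GO$, where $G=(AA^\top)^{1/2}$ and $O$ is orthogonal.

The vectors $Gg$ and $Ag$ have the same law, so Lemma A.3 gives the first claim. The Gaussian maximal inequality gives the second:
$$\mathrm{tr}\,G=\mathbb E\langle F(g),Og\rangle\le\mathbb E\max_{x\in X'}\langle x,Og\rangle\le\rho\sqrt{2k}.$$
Finally, Lemma A.2 and Cauchy–Schwarz give
$$ce\sqrt k\le\mathbb E\langle\Sigma^{-1/2}F(g),g\rangle=\mathrm{tr}(\Sigma^{-1/2}GO)\le\sqrt{\mathrm{tr}(\Sigma^{-1}G)\,\mathrm{tr}\,G}.$$
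Squaring and substituting the bound on $\mathrm{tr}\,G$ gives the third. ∎

### B.2 Soundness

Fix a call to Probe and condition on everything before it. Put $\Delta=(w_h[f]-\hat w)/H$. Then $\mathbb E[y\mid s_h,a_h]=\phi_h^\top\Delta\in[-1,1]$, and $\|\Delta\|\le2\sqrt d$, so $\|\Delta\|_{\Lambda_0}\le1$.

Let $x_i=\Lambda^{-1/2}\psi_i$ and $\eta_i=y_i-\psi_i^\top\Delta$, and define
$$v=\Lambda^{1/2}\Delta,\qquad \xi=\sum_ix_i\eta_i,\qquad \zeta=\Lambda^{-1/2}\Lambda_0\Delta .$$
Then $\phi(s,a)^\top\Delta=\langle x(s,a),v\rangle$, and
$$\hat v=v+\xi-\zeta,\qquad\|\zeta\|\le1,\qquad\|v\|^2\le1+\sum_i(\psi_i^\top\Delta)^2\le n+1.\tag{B.1}$$

Let $\mathcal G$ be generated by the step-$h$ state-action pairs of Stage 1 and the states $s^1,\dots,s^n$ of Stage 2. No roll-in policy depends on the residuals or on $g$. Given $\mathcal G$, therefore, the $\eta_i$ are independent and centered, and $g$ is an independent standard Gaussian. Each $\eta_i$ lies in an interval of length $2$, and $\sum_ix_ix_i^\top\preceq I$. Hence $\xi$ is conditionally $1$-subgaussian in every unit direction. The quantities $v,\zeta,\Lambda,G_t,\bar B$ are $\mathcal G$-measurable.

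Put $\Gamma=\sum_tG_t$. Call the run *favorable* if $\langle\Gamma v,\tilde v-v\rangle\ge0$.

**Lemma B.1.** *For any dataset, a run is favorable with probability at least $10^{-3}$. Moreover, whp, if the run is favorable and does not reject, then $\max_a\phi(s,a)^\top\Delta\le b(s)$ outside a set that every policy visits at step $h$ with probability at most $1/n$.*

*Proof.* The run is favorable if $\Gamma v=0$. Otherwise let $z=\Gamma v/\|\Gamma v\|$. By (B.1), it suffices that $\langle z,\xi\rangle\ge-2$ and $\langle z,g\rangle\ge3$. Given $\mathcal G$, this has probability at least $(1-e^{-2})\cdot0.0013>10^{-3}$.

In an unflagged episode, the conditional mean of $Y_t$ is $\langle G_t\tilde v,v\rangle/L$. By Azuma's inequality, whp a run that does not reject has $v^\top\Gamma\tilde v\le L(3+\sqrt2)\sqrt{n\iota}$. If the run is also favorable, then
$$\|v\|^2_{\Sigma_n}\le1+v^\top\Gamma v\le1+v^\top\Gamma\tilde v\le\tau.\tag{B.2}$$

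For each $s$, let $a$ maximize $\phi(s,a)^\top\Delta$. Let $a'\in U(s,\bar B)$ be its nearest representative in the metric defining $e(s,\bar B)$. Since $\|\bar B-B_n\|_{\rm op}\le1/n$, inequality (B.2) gives
$$\langle x(s,a)-x(s,a'),v\rangle\le\|B_n(\phi(s,a)-\phi(s,a'))\|\le e(s,\bar B)+2/n .$$

Let $E$ be the set of $s$ for which $\langle x(s,a'),\xi\rangle<-\sqrt{2\iota}\,\rho(s)$. The vector $x(s,a')$ is $\mathcal G$-measurable, so $\mathbb P[s\in E]\le e^{-\iota}$ and Lemma A.5 applies. For $s\notin E$, (B.1) gives
$$\langle x(s,a'),v\rangle\le\langle x(s,a'),\hat v\rangle+(\sqrt{2\iota}+1)\rho(s).$$
Adding the last two displays proves the lemma. ∎

*Proof of soundness in Theorem 2.* At each step, the probability that none of the $J$ runs is favorable is at most $e^{-\iota}$. So whp, if no run rejects, then for every $h$,
$$\max_a\phi(s,a)^\top(w_h[\bar V_{h+1}]-\hat w_h)\le Hb_h(s)$$
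outside a set $E_h$ that is visited with probability at most $1/n$. Since $V_h^\star\le H-h+1$, it follows that
$$(V_h^\star-\bar V_h)_+(s)\le\mathbb E\big[(V^\star_{h+1}-\bar V_{h+1})_+(s_{h+1})\mid s,\pi_h^\star(s)\big]+H\,\mathbf 1\{s\in E_h\}.$$
Iterating along an optimal policy $\pi^\star$ gives $V^\star\le\bar V_1(s_1)+H^2/n\le\bar V_1(s_1)+\epsilon/4$. If $\hat\pi$ is output, then
$$V^\star\le\widehat V+3\epsilon/4\le V^{\hat\pi}+7\epsilon/8.\qquad∎$$

### B.3 Accuracy of the Offline Regressions

Call a dataset *$\alpha$-accurate* if $\sup_\pi\mathbb E_\pi(\phi_h^\top z)^2\le\alpha^2$ for every error vector $z=\hat p_h[f]-p_h[f]$ or $z=(\hat w_h[f]-w_h[f])/H$ that can arise in the algorithm.

**Lemma B.2.** *There is a $\beta=d\cdot\mathrm{poly}(\iota,\log(T_{\rm off}+2))$ with the following property. Suppose $\mathfrak D$ complies with $M'$, where $\mathrm{shift}(M')\le\sqrt\kappa$. Outside an event of probability $\delta/2$, if $\mathrm{cov}(\mathfrak D)\le\kappa$ then $\mathfrak D$ is $\beta\sqrt\kappa$-accurate.*

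*Proof.* Each function passed to a regression has one of the forms $\max_a\phi^\top w$, $1\wedge\rho(\cdot,B)$, $1\wedge e(\cdot,B)$ or $\bar V_h$. It is described by $O(Jd^2)$ real parameters of size $\mathrm{poly}(n)$.

These functions are $\mathrm{poly}(n)$-Lipschitz in their parameters, in sup norm, except through the sets $U(s,\bar B)$. The matrices $\bar B$ lie on a fixed grid with $\exp(O(d^2\iota))$ points. The whole class is thus fixed in advance, and
$$\log\mathsf N\le CJd^2\big(\iota+\log(T_{\rm off}+2)\big).$$

Lemma A.1 bounds the $\Lambda^h_{\rm off}$-distance from each normalized ridge estimate to its target in $M'$ by $\beta-1$. Projection onto a convex set containing that target cannot increase this distance. By Cauchy–Schwarz, this error contributes at most $(\beta-1)\sqrt\kappa$ in $L^2(\mathbb P_\pi)$. The normalized targets in $M$ and $M'$ give predictions that differ by at most $\sqrt\kappa$ at every $(s,a)$. ∎

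For an $\alpha$-accurate dataset, telescoping the planning recursion gives $\mathbb E_\pi u(s_h)\le f_1(s_1)+H\alpha$ for every $\pi$. For the greedy policy it gives $\mathbb E_\pi u(s_h)\ge f_1(s_1)-H\alpha$. Thus $\mathrm{Plan}(h,u)$ is within $2H\alpha$ of optimal.

### B.4 Online Experiment Design

From now on, fix an $\alpha$-accurate dataset with $\alpha=1/(2H\sqrt n)$. Write $\mathsf S(u)=\sup_\pi\mathbb E_\pi[1\wedge u(s_h)]$.

**Lemma B.3.** *Whp, $\mathsf S(\rho)\le C\sqrt{d\iota/n}$ and $\mathsf S(e(\cdot,B_n))\le Cd^{2/3}\iota^3/\sqrt n$.*

*Proof.* In either stage, the planning rewards $u_1\ge\dots\ge u_n$ are predictable and dominate the final reward $u$. The planning guarantee and Azuma's inequality give, whp,
$$\mathsf S(u)\le\frac1n\sum_tu_t(s^t)+2\sqrt{\iota/n},\tag{B.3}$$
where $s^t$ is the step-$h$ state in episode $t$ of that stage.

In Stage 1 the sum is $\sum_i1\wedge\|\psi_i\|_{\Lambda_{i-1}^{-1}}$. By Cauchy–Schwarz and Lemma A.4, it is at most $C\sqrt{nd\iota}$. This proves the first claim.

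In Stage 2, put $q_t=\mathrm{tr}(\Sigma_{t-1}^{-1}G_t)$. Lemma 6.1 gives
$$e(s^t,B_{t-1})^2\le\frac{C\tau\rho(s^t)q_t}{\sqrt k}=C\big(\sqrt k\,\rho(s^t)\big)\Big(\frac{\tau q_t}k\Big).$$
Since $\sqrt k\ge1$ and $\tau/k\ge1$, the AM–GM inequality yields
$$1\wedge e(s^t,B_{t-1})\le C\sqrt k\,\big(1\wedge\rho(s^t)\big)+\frac{C\tau}k(1\wedge q_t).$$
Whp, the average of $1\wedge\rho(s^t)$ is at most $\mathsf S(\rho)+\sqrt{\iota/n}$. Also $\mathrm{tr}\,G_t\le2\sqrt{2kd}$, so Lemma A.4 gives $\sum_t1\wedge q_t\le Cd\iota$. Substituting into (B.3),
$$\mathsf S(e(\cdot,B_n))\le C\sqrt{\frac{kd\iota}n}+\frac{C\tau d\iota}{kn}\le\frac{Cd^{2/3}\iota^3}{\sqrt n}.\qquad∎$$

**Lemma B.4.** *Whp, Probe does not reject, and $\mathsf S(b)\le Cd^{2/3}\iota^3/\sqrt n$.*

*Proof.* By (A.1) and (B.1), whp $\|v\|^2\le1+2n\alpha^2+\iota$. Hence $\|v-\zeta\|\le3\sqrt\iota$.

*No flag is raised.* Condition on $\mathcal G$, and consider the seminorm $N(z)=\|G_tz\|_{K_t}$. Lemma 6.1 gives $\mathbb EN(g)\le R:=C\log(2d)$. For a unit vector $z$, Jensen's inequality gives
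$$\mathbb EN(g)\ge\mathbb EN(\langle g,z\rangle z)=\sqrt{2/\pi}\,N(z).$$
So $N$ is $2R$-Lipschitz.

Each $\eta_i$ is centered with $|\eta_i|\le2$. In convex order it is dominated by twice a random sign, and hence by an $N(0,2\pi)$ variable. Since $2\pi\sum_ix_ix_i^\top+I\preceq9I$, the vector $\xi+g$ is dominated in convex order by $3g$. Gaussian concentration now gives
$$\mathbb E e^{\lambda N(\xi+g)}\le e^{3\lambda R+18\lambda^2R^2}\qquad(\lambda>0).$$
Therefore, whp,
$$N(\tilde v)\le2R\|v-\zeta\|+N(\xi+g)\le CR\sqrt\iota\le L.$$
This says that $G_t\tilde v/L\in K_t$.

*The sum is small.* The conditional mean of $Y_t$ has absolute value at most $\max_a|\phi(s^t,a)^\top\Delta|$. This quantity lies in $[0,1]$. Its mean under any roll-in is at most $\alpha$, because a policy may choose the maximizing action. Two applications of Azuma's inequality give, whp,
$$\Big|\sum_tY_t\Big|\le n\alpha+\sqrt{n\iota}+\sqrt{2n\iota}\le3\sqrt{n\iota}.$$

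*The bonus is small.* Fix $s$. A union bound over the $\mathcal G$-measurable set $U(s,\bar B)$ shows that, with probability at least $1-2e^{-\iota}$,
$$\max_{a\in U(s,\bar B)}|\langle x(s,a),\xi\rangle|\le\rho(s)\sqrt{2(k+\iota)}.$$
At such states,
$$b(s)\le C\sqrt{k\iota}\,\rho(s)+e(s,B_n)+4/n.$$
Lemma A.5 handles the remaining states, and Lemma B.3 completes the proof. ∎

### B.5 Completing the Proof

*Proof of cost and completeness in Theorem 2.* The cost is $2nJH+O(H^2\iota/\epsilon^2)=O(d^{4/3}H^5\iota^9/\epsilon^2)$.

Take $\kappa=1/(4H^2n\beta^2)$. By Lemma B.2, it suffices to consider an $\alpha$-accurate dataset. By Lemma B.4, whp no run rejects, and $\mathsf S(b_h)\le Cd^{2/3}\iota^4/\sqrt n$ for every $h$. The definition of $\bar V_h$ gives
$$\bar V_h(s)\le\phi(s,\hat\pi_h(s))^\top\hat w_h+H(1\wedge b_h(s)).$$
Telescoping along $\hat\pi$,
$$\bar V_1(s_1)-V^{\hat\pi}\le H^2\big(\alpha+Cd^{2/3}\iota^4/\sqrt n\big)\le\epsilon/4$$
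for large $C_2$. Since $\widehat V\ge V^{\hat\pi}-\epsilon/8$ whp, the algorithm outputs $\hat\pi$. ∎

## C Proof of the High-Accuracy Bound

Set $\hat V_{H+1}=0$, $\hat w_h=\hat w_h[\hat V_{h+1}]$ and $\hat V_h=\max_a\phi(\cdot,a)^\top\hat w_h$. Let $\hat\pi$ be the greedy policy. The audit outputs $\hat\pi$ unless one of the tests below rejects, in which case it outputs $\bot$.

Let $\Pi$ consist of $\hat\pi$ and the greedy policies whose weight vectors lie in an $\epsilon/(8H)$-net of the ball of radius $H\sqrt d$. The optimal action values are $\phi^\top w_h[V^\star_{h+1}]$, so $\Pi$ contains an $\epsilon/4$-optimal policy. Also $\log|\Pi|\le CdH\iota$.

Put $\omega_h=w_h[\hat V_{h+1}]-\hat w_h$. Stack these vectors into $\omega\in\mathbb R^{dH}$, and stack the vectors $\phi_{\pi,h}=\mathbb E_\pi\phi_h$ into $\phi_\pi$. Define $m_\pi=\langle\phi_\pi,\omega\rangle$ and $A_h=\hat V_h(s_h)-\phi_h^\top\hat w_h\in[0,H]$. One episode of $\pi$ gives the observation
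$$Y=\sum_h\big(r_h+\hat V_{h+1}(s_{h+1})-\phi_h^\top\hat w_h\big)=\sum_hr_h-\hat V_1(s_1)+\sum_hA_h,$$
which has mean $m_\pi$. All $A_h$ vanish under $\hat\pi$, so
$$V^\pi-V^{\hat\pi}\le m_\pi-m_{\hat\pi}.\tag{C.1}$$
Set $\epsilon_1=\epsilon/(8\sqrt{dH})$ and $\kappa_0=\epsilon^{4/3}/\mathrm{poly}(d,H,\iota)$, with a sufficiently large polynomial.

**Step 1: a coarse test.** Use Lemma A.6 to collect two independent online datasets $\mathfrak D_0,\mathfrak D_1$ with coverage at most $\kappa_0$. Each takes $n_0=\mathrm{poly}(d,H,\iota)/\epsilon^{4/3}$ episodes.

Let $\Lambda_h$ be the regularized Gram matrices of $\mathfrak D_0$, and let $\tilde w_h$ be its ridge estimate of $w_h[\hat V_{h+1}]$. By Lemma A.1, whp the error of $\tilde w_h$ in $\|\cdot\|_{\Lambda_h}$ is at most $R:=CH\sqrt{d\iota}$. Reject if $\|\tilde w_h-\hat w_h\|_{\Lambda_h}>2R$ for some $h$.

If the test passes, then $\|\omega_h\|_{\Lambda_h}\le3R$. Writing $W=\sum_h|\phi_h^\top\omega_h|$, every policy then satisfies
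$$|m_\pi|\le\mathbb E_\pi W\le3HR\sqrt{\kappa_0}\le1.$$

This also bounds the variance of $Y$. Telescoping from step $h$ shows that, given the history up to $a_h$, the conditional mean of $\sum_{j\ge h}A_j$ is at most that of $H+W$. Hence
$$\mathbb E_\pi\Big(\sum_hA_h\Big)^2\le2\,\mathbb E_\pi\Big[(H+W)\sum_hA_h\Big]\le2H(H+1)+2H^2\le6H^2,$$
and so $\mathbb E_\pi Y^2\le14H^2$.

**Step 2: policy features.** Let $\eta=\kappa_0^{1/4}$, and define
$$u_{h,j}(s,a)=\frac12+\frac1{2\eta}\big[\Lambda_h^{-1/2}\phi(s,a)\big]_j\,\mathbf 1\{\|\phi(s,a)\|_{\Lambda_h^{-1}}\le\eta\}\in[0,1].$$
For each $\pi\in\Pi$, estimate $\mathbb E_\pi u_{h,j}(s_h,a_h)$ by the planning recursion on $\mathfrak D_1$, using the action of $\pi$ in place of the maximum.

Given $\mathfrak D$ and $\mathfrak D_0$, the regression targets lie in a fixed class with $\log\mathsf N\le CdH\iota$. By Lemma A.1 and telescoping, whp all these estimates have error at most $CH\sqrt{dH\iota\kappa_0}$.

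Undoing the affine rescaling gives estimates $\hat\phi_{\pi,h}$. The truncation changes $\phi_{\pi,h}$ by at most $\kappa_0/\eta$ in $\|\cdot\|_{\Lambda_h^{-1}}$. Therefore
$$\|\hat\phi_{\pi,h}-\phi_{\pi,h}\|_{\Lambda_h^{-1}}\le C\eta\, dH\sqrt{H\iota\kappa_0}+\kappa_0/\eta=\mathrm{poly}(d,H,\iota)\,\kappa_0^{3/4}.$$
If Step 1 passes, our choice of $\kappa_0$ ensures
$$|\langle\hat\phi_\pi-\phi_\pi,\omega\rangle|\le\epsilon_1\qquad\text{for all }\pi\in\Pi.\tag{C.2}$$

**Step 3: a fine test.** The theorem of Kiefer and Wolfowitz (1960), applied to the vectors $\hat\phi_\pi$, gives a distribution $\lambda$ on $\Pi$ such that
$$\max_{\pi\in\Pi}\langle\hat\phi_\pi,z\rangle^2\le dH\,\mathbb E_{\pi\sim\lambda}\langle\hat\phi_\pi,z\rangle^2\qquad\text{for all }z.\tag{C.3}$$

Let $j_*=\lceil\log_2(1/\epsilon_1)\rceil$ and $a_j=2^{j-1}\epsilon_1$. For each $j=0,\dots,j_*$:

- Draw $\lceil2(j_*+1)4^j\iota\rceil$ policies independently from $\lambda$.
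- Estimate each $m_\pi$ to within $a_j/4$, whp, by median of means on $O(H^2\iota/a_j^2)$ episodes.
- Reject if any estimate exceeds $a_j/2$ in absolute value.

This step costs $O(dH^3\iota^4/\epsilon^2)$ episodes.

**Soundness.** Suppose Step 1 passes. Since $|m_\pi|\le1\le2a_{j_*}$,
$$\mathbb E_\lambda m_\pi^2\le\frac{\epsilon_1^2}4+\epsilon_1^2\sum_{j=0}^{j_*}4^j\,\lambda(|m_\pi|\ge a_j).$$
If $\mathbb E_\lambda m_\pi^2>\epsilon_1^2$, then some $j$ has $\lambda(|m_\pi|\ge a_j)\ge\frac{3\cdot4^{-j}}{4(j_*+1)}$. Whp such a policy is drawn at level $j$, and the audit rejects.

Otherwise, (C.2) and (C.3) give $\max_{\pi\in\Pi}|m_\pi|\le3\sqrt{dH}\,\epsilon_1=3\epsilon/8$. By (C.1), $\hat\pi$ is then $\epsilon$-optimal.

**Completeness.** Lemma B.2 covers the functions $\hat V_h$. With $\kappa$ as in the theorem, we may therefore assume that $\mathfrak D$ is $\alpha$-accurate for $\alpha=n_0^{-1/2}\wedge\epsilon_1/(8H^2)$. By (A.1), whp
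$$\|\omega_h\|^2_{\Lambda_h}\le4dH^2+H^2(2n_0\alpha^2+\iota)\le R^2,$$
so Step 1 passes. Also $|m_\pi|\le H^2\alpha\le a_0/4$ for every $\pi$, so Step 3 passes whp. This proves Theorem 3. ∎

## D Lower Bounds

We prove the two terms of Theorem 1 separately and use whichever construction gives the larger bound. In both proofs we fix the dataset and suppose that the audit outputs a policy on $M_0$ with probability at least $1/2$. We then contradict soundness.

### D.1 The Term $(d/\epsilon)^{4/3}/\log d$

We may assume $\epsilon\ge d^{-1/2}$, since otherwise the other term is larger. Set
$$m=\lfloor(d-1)/2\rfloor,\quad\gamma=5\epsilon,\quad n=\Big\lfloor\frac{c_0(m/\gamma)^{4/3}}{\log m}\Big\rfloor,\quad N=m^{\lceil56n/m\rceil},\quad\ell=\log N,$$
where $c_0$ is a small constant. For large $d$ we have $m\le n\le c_0m^2/\log m$. Substitution gives
$$\max\Big\{\frac\ell m,\ \frac{\gamma^4n^2\ell}{m^3},\ \frac{\gamma^3n}{m^{3/2}}\Big\}\le Cc_0.\tag{D.1}$$

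**Construction.** Let $Q=\{\pm m^{-1/2}\}^m$. Vectors $u_1,\dots,u_N\in Q$ are chosen below. The states are $s_1$ and the subsets $S\subseteq[N]$, and the action set is $[N]$. The features, padded with a zero if necessary, are
$$\phi(s_1,a)=(e_{a\wedge m},0,0),\qquad\phi(S,a)=\big(0,\ \mathbf 1\{a\in S\}u_a,\ 1\big)/\sqrt2 .$$
We identify an action $a$ at $s_1$ with $a\wedge m\in[m]$. Let $\nu$ be the law of a set that contains each index independently with probability $1/m$.

- In $M_0$, every transition has law $\nu$. The step-2 reward is a fair coin, and all other rewards are zero.
- In $M_{i,j}$, for $i\in[m]$ and $j\in[N]$, the first action $i$ leads instead to $\nu(\cdot\mid j\in S)$. The step-2 reward is Bernoulli with mean $(1+\gamma\langle x,u_j\rangle)/2$, where $x=\mathbf 1\{a\in S\}u_a$.

These MDPs are linear. We take $\mu_h=(\nu,\dots,\nu,0,\sqrt2\nu)$, with coordinate $i$ of $\mu_1$ conditioned in $M_{i,j}$. We take $\theta_2=(0,\gamma u_j,1)/\sqrt2$, with $\gamma u_j$ replaced by $0$ in $M_0$.

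By padding, assume that the audit uses exactly $n$ episodes. In episode $t$, let $i_t$ be its first action, $S_t$ the next state and $x_t$ the chosen vector. Let $y_t\in\{\pm1\}$ be twice the step-2 reward minus one. Define $I_i=\{t:i_t=i\}$ and
$$z=\sum_ty_tx_t,\qquad A=\sum_tx_tx_t^\top,\qquad\mathcal L(u)=\prod_t(1+\gamma y_t\langle x_t,u\rangle).$$
The likelihood ratio of $M_{i,j}$ to $M_0$ is
$$m^{|I_i|}\,\mathbf 1\{j\in S_t\ \ \forall t\in I_i\}\,\mathcal L(u_j).\tag{D.2}$$

Call a sequence $(x_t,y_t)_{t\le n}$ with $x_t\in Q\cup\{0\}$ *typical* if $\|z\|^2\le100n$ and $\mathbb E_{u\sim\mathrm{Unif}(Q)}\mathcal L(u)\ge1/2$. This notion does not depend on $u_1,\dots,u_N$.

**Lemma D.1.** *The vectors $u_j$ can be chosen to satisfy both of the following.*

*(a) For every unit vector $w$, we have $\sum_j(\langle u_j,w\rangle^2-C\ell/m)_+\le C$.*

*(b) With probability at least $0.99$ over independent $S_1,\dots,S_n\sim\nu$, every typical sequence and every $I\subseteq[n]$ with $|I|\le2n/m$ satisfy*
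$$\frac1N\sum_jm^{|I|}\,\mathbf 1\{j\in S_t\ \ \forall t\in I\}\,\mathcal L(u_j)\ge\frac14 .$$

*Proof.* Draw the $u_j$ independently and uniformly from $Q$.

(a) An $m\times r$ random sign matrix has norm at most $C(\sqrt m+\sqrt r+\sqrt\lambda)$ with probability at least $1-2e^{-\lambda}$ (Vershynin, 2018, Theorem 4.4.5). Take $\lambda=r(\ell+6)$, and take a union bound over all $r\ge1$ and the at most $e^{r\ell}$ index sets of size $r$. With probability at least $0.99$, all sets $T\subseteq[N]$ and unit vectors $w$ satisfy
$$\sum_{j\in T}\langle u_j,w\rangle^2\le C+C|T|\ell/m.$$
Now take $T=\{j:\langle u_j,w\rangle^2>C\ell/m\}$.

(b) Fix a typical sequence and a set $I$. Over the joint draw of vectors and sets, the $N$ summands are independent and nonnegative, with mean at least $1/2$. Since $\mathcal L(u)\le e^{\gamma\langle z,u\rangle}$, their second moment is at most
$$m^{2n/m}e^{2\gamma^2\|z\|^2/m}\le m^{52n/m}.$$
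Apply Chernoff's method with $e^{-x}\le1-x+x^2/2$ for $x\ge0$. The average falls below $1/4$ with probability at most
$$\exp(-Nm^{-52n/m}/32)\le\exp(-m^4/32).$$
There are at most $2^{(m+3)n}\le2^{2m^3}$ choices of sequence and $I$. For large $m$, the joint failure probability is thus below $10^{-4}$. By Markov's inequality, (b) holds with probability at least $0.99$ over the vectors. ∎

Fix such vectors. Part (a) implies that, for every vector $w$,
$$\mathbb E_{S\sim\nu}\max_{j\in S}\langle u_j,w\rangle^2\le\frac{C\ell}m\|w\|^2,\tag{D.3}$$
where an empty maximum is zero.

**Lemma D.2.** *For small $c_0$, the audit's sequence is typical with probability at least $0.95$ under $M_0$.*

*Proof.* We first bound $\mathbb E_u\mathcal L(u)$ for a fixed sequence. Let $q(u)\propto e^{\gamma\langle z,u\rangle}$ on $Q$. Under $q$ the coordinates are independent, and the mean $\bar u$ satisfies $\|\bar u\|\le\gamma\|z\|/m$. Hence
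$$\mathbb E_q[u^\top Au]\le\frac{\mathrm{tr}A}m+\bar u^\top A\bar u,\qquad \mathbb E_q|\langle x_t,u\rangle|^3\le Cm^{-3/2}+4\langle x_t,\bar u\rangle^2.$$

For $|x|\le1/2$ we have $\log(1+x)\ge x-x^2/2-|x|^3$. Changing measure to $q$ and applying Jensen's inequality gives
$$\log\mathbb E_u\mathcal L(u)\ge\sum_{i=1}^m\log\cosh\frac{\gamma z_i}{\sqrt m}-\mathbb E_q\Big[\frac{\gamma^2}2u^\top Au+\gamma^3\sum_t|\langle x_t,u\rangle|^3\Big].$$
Since $\log\cosh x\ge x^2/2-x^4/12$, we obtain
$$\log\mathbb E_u\mathcal L(u)\ge\frac{\gamma^2}{2m}\big(\|z\|^2-\mathrm{tr}A\big)-\frac{C\gamma^4}{m^2}\Big(\|z\|_4^4+\|A\|_{\rm op}\|z\|^2\Big)-\frac{C\gamma^3n}{m^{3/2}}.\tag{D.4}$$

Under $M_0$, each $S_t$ is a fresh draw from $\nu$ and each $y_t$ is a fresh fair sign. Let $z^{(t)}$ denote the partial sums of $z$. We have the following four bounds.

1. $\mathbb E\|z^{(t)}\|^2\le n$ for every $t$.
2. Each coordinate of $z^{(t)}$ is a martingale with increments at most $m^{-1/2}$. So $\mathbb E\|z\|_4^4\le Cn^2/m$.
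3. The difference $\|z\|^2-\mathrm{tr}A=2\sum_ty_t\langle x_t,z^{(t-1)}\rangle$ is a martingale sum. By (D.3), its second moment is at most $Cn^2\ell/m$.
4. By (A.1) and a union bound, with probability at least $0.99$ each index lies in at most $2n/m+\ell+5\le C\ell$ of the sets $S_t$. On this event, Lemma D.1(a) gives $\|A\|_{\rm op}\le Cn\ell/m+C\ell\le Cn\ell/m$.

Apply Markov's inequality to the first three bounds, each with failure probability $0.01$. With probability at least $0.95$, we have $\|z\|^2\le100n$, and by (D.1) the right side of (D.4) is at least $-C\sqrt{c_0}$. This exceeds $-\log2$ for small $c_0$. ∎

*Completing the argument.* The optimal value of $M_{i,j}$ is $(1+\gamma)/2$. By (D.3) and (D.1), a policy that plays the first action $i$ with probability at most $1/4$ has value at most
$$\frac12+\frac\gamma2\Big(\frac14+\sqrt{C\ell/m}\Big)\le\frac12+\frac\gamma4 .$$
Since $\gamma/4>\epsilon$, such a policy is not $\epsilon$-optimal in $M_{i,j}$ for any $j$.

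Under $M_0$, with probability at least $0.44$, the audit outputs a policy, its sequence is typical, and the event of Lemma D.1(b) holds. On this event, at least $m/2-3\ge0.4m$ indices $i$ have $|I_i|\le2n/m$ and receive probability at most $1/4$ from the output policy. Averaging (D.2) gives
$$\frac1{mN}\sum_{i,j}\mathbb P_{M_{i,j}}[\text{the audit outputs a policy that is not }\epsilon\text{-optimal}]\ge0.44\cdot0.4\cdot\frac14>\frac1{25}.$$
This contradicts soundness. ∎

### D.2 The Term $dH^3/\epsilon^2$

We adapt the construction of Domingues et al. (2021). There are three states: an initial waiting state, and absorbing good and bad states. The good state pays reward $1$ at each step after $\lfloor H/2\rfloor$.

At the waiting state, one action stays put. In $M_0$, each of $d-3$ other actions moves to the good state with probability $1/2$ and to the bad state otherwise. One coordinate for each waiting-state action and one for each absorbing state make this a $d$-dimensional linear MDP.

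There are $K=(d-3)\lfloor H/2\rfloor$ pairs of a step $h\le\lfloor H/2\rfloor$ and a leaving action $i$. In $M_{h,i}$, that pair reaches the good state with probability $1/2+\epsilon'$, where $\epsilon'=6\epsilon/H$. Its advantage is at least $3\epsilon$, so an $\epsilon$-optimal policy must use it with probability at least $2/3$. Each policy is therefore $\epsilon$-optimal in at most one of these alternatives.

An episode uses at most one pair, and each use contributes at most $4\epsilon'^2$ to the KL divergence from $M_0$. Consider an audit of cost $n$. By Pinsker's and Jensen's inequalities, the average total variation distance between its transcript under $M_0$ and under an alternative is at most $\sqrt{2\epsilon'^2n/K}$. For $n\le cdH^3/\epsilon^2$, this is at most $1/10$.

The average probability of outputting a policy that is not $\epsilon$-optimal is then at least $\frac12(1-1/K)-\frac1{10}>\frac1{25}$. This contradicts soundness and completes the proof of Theorem 1. ∎
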